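# On Restarting the Method of Relaxations, an Application to Learning on a Growing Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the method of relaxations when a vertex or an edge is added to a graph and the algorithm resumes from the previous harmonic solution. We prove that a typical insertion is repaired in a number of steps which does not depend on the size of the graph, on its spectral gap or on the labels. On every connected simple graph, $k$ greedy steps leave on average a fraction $O(\min\{k^{-1/4},(\bar d/k)^{1/3}\})$ of the energy brought by a new vertex, where $\bar d$ is the average degree. This rate is optimal, even among update orders chosen with full knowledge of the solution. No such bound holds for deletions.

**Keywords:** Semi-supervised learning on graphs, method of relaxations, Gauss–Southwell rule, warm start.

## 1 Introduction

We are interested in learning on a graph that grows. A few vertices carry labels, and the other labels are predicted from the interpolating function of least energy [ZGL03]. Each new sample, and each new link between samples, changes this function, usually at every vertex. One would like to follow the change without solving the whole problem again.

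Marié and Herbster [MH06] compute the interpolant by steepest coordinate descent, that is, by the *method of relaxations*. They bound the number of steps by $O(n^4)$ when a fixed proportion of the $n$ vertices is labelled. For a random update order, $n^4$ is now known to be the worst case up to logarithms [GPZ25]. In their introduction, Marié and Herbster also suggest, without proof, that the algorithm should usually recover quickly from a small change of the graph. We ask whether this is true on *every* graph, and how many steps the recovery takes.

Incremental label propagation methods rely on such locality in practice [SKF+26]. The guarantees that we know of need a spectral gap. Rebeschini and Tatikonda [RT15] prove locality of warm starts on expanders. Local updates of PageRank [OMK15, ZLG16] have a cost which blows up as the teleportation probability goes to zero. Two gap-free results are closely related. Lyons and Oveis Gharan [LO18] bound the average return probability of the random walk on any graph, and electrical flows across a typical edge are known to have $l_1$-norm $O(\log n)$ [SRS18, GGNS26]. Neither counts relaxation steps, and both concern linear objects, whereas steepest descent is not linear in its starting point.

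We find that insertions are repaired quickly on every graph. To leave on average a fraction $\epsilon$ of the disturbance,
$$O\big(\min\{\epsilon^{-4},\ \bar d\,\epsilon^{-3}\}\big)$$
steps are enough, if each step updates the vertex which lowers the energy most. Thus $1/\epsilon$ takes the place of $n$ in the cold-start bound. There is no logarithmic factor, and no order of updates does better in the worst case. The selection rule of [MH06], which is the same rule on regular graphs, needs $O(\Delta\epsilon^{-3})$ steps, where $\Delta$ is the maximum degree. This is optimal when $\epsilon\le 1/\Delta$.

The problem is stated in Sect. 2 and the notation in Sect. 3. Sect. 4 bounds the number of small eigenvalues. Sect. 5 contains the main new tool, an estimate of the gradient of a function across a typical edge. Sect. 6 analyzes steepest descent without strong convexity. These are combined in Sect. 7, which also gives the matching lower bound. The limits of the result are discussed in Sect. 8.

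## 2 The Dirichlet Problem After an Insertion

Think of a connected simple graph $G=(V,E)$ as a network of unit resistors. The vertices of a nonempty set $K$ are held at given voltages, the labels. The voltages on $U=V\setminus K$ settle at the unique function $\mathbf g^*$ which agrees with the labels and minimizes
$$\|\mathbf g\|^2:=\mathbf g^\top\mathbf L\mathbf g=\sum_{e\in E}(\nabla_e\mathbf g)^2,\qquad \nabla_e\mathbf g:=g_u-g_v\ \text{ for } e=(u,v).$$
This is problem (P1) of [MH06].

A *relaxation* at $i\in U$ replaces $g_i$ by the average of its $d_i$ neighbors. With $r_i=(\mathbf L\mathbf g)_i$, it lowers the energy by $r_i^2/d_i$. We consider two ways of choosing $i$, with ties broken arbitrarily:

- the *tension rule* of [MH06] maximizes $|r_i|$;
- the *gain rule* maximizes $r_i^2/d_i$ (the Gauss–Southwell–Lipschitz rule of [NSL+15]).

Suppose now that the edges of a set $F\subseteq E$ have just been inserted. A *warm start* is any function $\mathbf g^{(0)}$ which agrees with the labels and minimizes the energy of $(V,E\setminus F)$. That graph need not be connected. In particular, inserting a vertex $v\in U$ is the case where $F$ is the set of edges at $v$, and the initial value at $v$ is then arbitrary. We define
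$$W:=\sum_{e\in F}(\nabla_e\mathbf g^{(0)})^2,\qquad \mathcal E_k:=\|\mathbf g^{(k)}\|^2-\|\mathbf g^*\|^2 .$$
The *disturbance* $W$ is the energy brought by the new edges, and $\mathcal E_k$ is the excess energy left after $k$ relaxations. We have $\mathcal E_0\le W$, and we want to bound $\mathcal E_k/W$.

## 3 Notation

Let $N=|U|\ge1$. Let $\bar d$ be the average degree of the vertices of $U$, and $\Delta$ the maximum degree of $G$. Vectors of $\mathbb R^U$ are extended by zero on $K$. The indicator of vertex $i$ is $\mathbf 1_i$ and that of $U$ is $\mathbf 1$.

The restriction of the Laplacian $\mathbf L$ to $U\times U$ is $\mathbf H$, and $\mathbf D=\mathrm{diag}(d_i)_{i\in U}$. The matrix $\mathbf H$ is positive definite, and we equip $\mathbb R^U$ with the inner product
$$\langle\mathbf z,\mathbf z'\rangle=\mathbf z^\top\mathbf H\mathbf z'=\sum_e\nabla_e\mathbf z\,\nabla_e\mathbf z'.$$

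To treat both rules together, we fix a positive diagonal matrix $\mathbf M=\mathrm{diag}(m_i)$, with average entry $\bar m$, and put
$$\theta(\mathbf z):=\max_{i\in U}|(\mathbf H\mathbf z)_i|/\sqrt{m_i}.$$
The tension rule corresponds to $\mathbf M=\mathbf I$ and the gain rule to $\mathbf M=\mathbf D$. The letters $c,C$ denote positive absolute constants, which may change from line to line. A ratio $0/0$ is read as $0$.

## 4 Graphs and Small Eigenvalues

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\mathbf M^{-1}\mathbf H$. We never bound the smallest one. We only use that few of them are small, as measured by
$$p_{\mathbf M}(\mu):=\frac1N\sum_j\frac{\mu}{\mu+\lambda_j}=\frac\mu N\,\mathrm{tr}\,\mathbf M(\mathbf H+\mu\mathbf M)^{-1},\qquad\mu>0 .$$
Estimates of the following kind are known; part (b) is a version with boundary of a bound of [LO18]. We give short proofs.

**Lemma 1.** *For all $\mu>0$: (a) $p_{\mathbf M}(\mu)\le2\sqrt{\bar m\mu}$, and (b) $p_{\mathbf D}(\mu)\le4\mu^{1/3}$.*

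*Proof.* (a) Merge $K$ into one root and take a spanning tree $T$. It has $N$ edges, and its matrix $\mathbf H_T$ satisfies $\mathbf H_T\preceq\mathbf H$ and $\det\mathbf H_T=1$. Since $\mu/(\mu+\lambda)\le\log(1+\mu/\lambda)$, we get
$$Np_{\mathbf M}(\mu)\le\log\det(\mathbf H_T+\mu\mathbf M).$$
By the matrix-tree theorem, this determinant is a sum over the sets of edges removed from $T$. Removing $j$ edges leaves $j$ components $Q$ without the root, and contributes $\prod_Q\big(\mu\sum_{i\in Q}m_i\big)$. This is at most $(\mu N\bar m/j)^j\le(\mu N\bar m)^j/j!$. There are at most $N^j/j!$ such sets. The determinant is therefore at most $\sum_j(N^2\bar m\mu)^j/j!^2\le\exp(2N\sqrt{\bar m\mu})$.

(b) We may assume $\mu<1$. Let $q=\mu^{-1/3}$, and let $\mathbf D'$ be $\mathbf D$ with the entries larger than $q$ set to zero. The vertices of degree at most $q$ contribute to $Np_{\mathbf D}(\mu)$ the amount
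$$\mu\,\mathrm{tr}\,\mathbf D'(\mathbf H+\mu\mathbf D)^{-1}\le\mu\,\mathrm{tr}\,\mathbf D'(\mathbf H+\mu\mathbf D')^{-1}=N-\mathrm{tr}\,\mathbf H(\mathbf H+\mu\mathbf D')^{-1}.$$
As $\mathbf D'\preceq q\mathbf I$, this is at most $Np_{q\mathbf I}(\mu)\le2N\mu^{1/3}$.

For the other vertices let $\mathbf P=\mathbf I-\mathbf D^{-1}\mathbf H$. Its diagonal is zero, and it is diagonally similar to a symmetric matrix with spectrum in $[-1,1]$. Hence $(\mathbf P^t)_{xx}\le(\mathbf P^2)_{xx}$ for $t\ge2$, and vertex $x$ contributes
$$\sum_{t\ge0}\mu(1+\mu)^{-t-1}(\mathbf P^t)_{xx}\le\mu+\sum_{y\in U,\ y\sim x}\frac1{d_xd_y}.$$
The sum over all $x$ with $d_x>q$ is at most $N\mu+N/q\le2N\mu^{1/3}$. □

## 5 Gradients of Functions on a Graph

Every function satisfies $(\nabla_e\mathbf z)^2\le\|\mathbf z\|^2$. We show that, on most edges, a nearly harmonic function satisfies a much better inequality. The exceptional edges are the same for all functions.

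**Theorem 1.** *Let $\nu\in\{\frac13,\frac12\}$, and assume that $p_{\mathbf M}(\mu)\le(b\mu)^\nu$ for all $\mu>0$. For each $\kappa>0$ there are numbers $B_e(\kappa)\ge0$ such that*
$$(\nabla_e\mathbf z)^2\le B_e(\kappa)\Big(\|\mathbf z\|^2+\frac{\theta(\mathbf z)^2}{\kappa}\Big)\quad\text{for all }e\in E,\ \mathbf z\in\mathbb R^U,\tag{1}$$
$$\sum_eB_e(\kappa)\le CN(b\kappa)^{\nu/(1+\nu)}.\tag{2}$$

The proof uses a weighted Cauchy–Schwarz inequality followed by an entropy bound. This device is known from heat kernel estimates; see [BDKY15], and compare [SRS18, GGNS26]. Here the entropy is truncated at a level which depends on the vertex, so that no factor $\log n$ appears.

*Proof.* For $\mu>0$ let $\boldsymbol\Gamma=(\mathbf H+\mu\mathbf M)^{-1}$. This matrix is symmetric with nonnegative entries. Let $\boldsymbol\gamma_x$ be its column $x$, and put
$$\mathbf h=\boldsymbol\Gamma\mathbf H\mathbf z,\qquad\mathbf w=\boldsymbol\Gamma\mathbf M^{1/2}\mathbf 1 .$$
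Then $w_x>0$ and $|h_x|\le\theta(\mathbf z)w_x$. Moreover, for every vertex $u$,
$$\sum_xm_x\gamma_x(u)\le\frac1\mu,\qquad\sum_xm_xw_x^2\le\frac N{\mu^2},\qquad\sum_xm_xh_x^2\le\frac{\|\mathbf z\|^2}{\mu}.\tag{3}$$
The first bound comes from $(\mathbf H+\mu\mathbf M)\mathbf 1\ge\mu\mathbf M\mathbf 1$. The second holds because $\mathbf M^{1/2}\boldsymbol\Gamma\mathbf M^{1/2}$ has spectral norm at most $1/\mu$. The third is the inequality $\lambda^2/(\lambda+\mu)^2\le\lambda/\mu$ in an eigenbasis.

Since $d\boldsymbol\Gamma/d\mu=-\boldsymbol\Gamma\mathbf M\boldsymbol\Gamma$, we have $\mathbf H^{-1}=\int_0^\infty\boldsymbol\Gamma\mathbf M\boldsymbol\Gamma\,d\mu$, and so
$$\nabla_e\mathbf z=\int_0^\infty\sum_xm_xh_x\,\nabla_e\boldsymbol\gamma_x\;d\mu .\tag{4}$$
For $e=(u,v)$ define
$$a_{x,e}=\frac{\gamma_x(u)+\gamma_x(v)}2+\kappa w_x^2,\qquad J_e(\mu)=\sum_xm_xw_x^2\,\frac{(\nabla_e\boldsymbol\gamma_x)^2}{a_{x,e}} .$$
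These quantities do not depend on $\mathbf z$. By Cauchy–Schwarz and (3), the square of the integrand in (4) is at most
$$J_e(\mu)\sum_x\frac{m_xh_x^2\,a_{x,e}}{w_x^2}\le J_e(\mu)\,\frac{\theta(\mathbf z)^2+\kappa\|\mathbf z\|^2}{\mu}.$$
Thus (1) holds with $B_e(\kappa)=\kappa\big(\int_0^\infty\sqrt{J_e(\mu)/\mu}\,d\mu\big)^2$.

We now sum over the edges. The function $\boldsymbol\psi_x=\log\big(1+\boldsymbol\gamma_x/(\kappa w_x^2)\big)$ is nonnegative and vanishes on $K$. The inequality $2(s-t)^2/(s+t)\le(s-t)(\log s-\log t)$, valid for $s,t>0$, gives
$$\sum_e\frac{(\nabla_e\boldsymbol\gamma_x)^2}{a_{x,e}}\le\sum_e\nabla_e\boldsymbol\gamma_x\nabla_e\boldsymbol\psi_x=\boldsymbol\psi_x^\top\mathbf H\boldsymbol\gamma_x\le\psi_x(x),\tag{5}$$
where the last step uses $\mathbf H\boldsymbol\gamma_x=\mathbf 1_x-\mu\mathbf M\boldsymbol\gamma_x$.

Let $\Omega=\sum_xm_xw_x^2$. We apply Jensen's inequality, then (3) and the fact that $\Omega\log(1+t/\Omega)$ increases with $\Omega$:
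$$\sum_eJ_e(\mu)\le\sum_xm_xw_x^2\log\Big(1+\frac{\Gamma_{xx}}{\kappa w_x^2}\Big)\le\Omega\log\Big(1+\frac{\mathrm{tr}\,\mathbf M\boldsymbol\Gamma}{\kappa\Omega}\Big)\le\frac N{\mu^2}\log\Big(1+\frac{\mu\,p_{\mathbf M}(\mu)}\kappa\Big).$$
Define $\mu_0$ by $b^\nu\mu_0^{1+\nu}=\kappa$. Minkowski's integral inequality and the substitution $\mu=\mu_0t$ yield
$$\Big(\sum_eB_e(\kappa)\Big)^{1/2}\le\sqrt{\frac{\kappa N}{\mu_0}}\int_0^\infty t^{-3/2}\sqrt{\log(1+t^{1+\nu})}\,dt .$$
The integral is finite because $\nu>0$, and $\kappa/\mu_0=(b\kappa)^{\nu/(1+\nu)}$. □

## 6 Coordinate Descent Without Strong Convexity

Let $\boldsymbol\phi_1,\dots,\boldsymbol\phi_N$ be nonzero vectors of a Euclidean space, with $\|\boldsymbol\phi_i\|^2\le\Lambda$, and let $\theta(\mathbf z)=\max_i|\langle\mathbf z,\boldsymbol\phi_i\rangle|$. Steepest descent with exact line search picks an index $i$ attaining $\theta(\mathbf z_k)$ and sets
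$$\mathbf z_{k+1}=\mathbf z_k-\frac{\langle\mathbf z_k,\boldsymbol\phi_i\rangle}{\|\boldsymbol\phi_i\|^2}\boldsymbol\phi_i .$$
We write $\mathcal E_k=\|\mathbf z_k\|^2$ and $\theta_k=\theta(\mathbf z_k)$.

For unit vectors this is the pure greedy algorithm. DeVore and Temlyakov [DT96] obtained the exponent $1/3$ for its squared error, Konyagin and Temlyakov [KT99] went beyond $1/3$, and Livshits [Liv04] treated interpolation classes. The next theorem is a variant of their results. We prove it in full, because we need directions of unequal length and an explicit dependence on the data. Fix
$$\alpha=\tfrac{21}{20},\qquad\beta=\tfrac{\alpha}{\alpha+2}=\tfrac{21}{61}>\tfrac13,\qquad\eta=\tfrac1{200}.$$

**Theorem 2.** *Let $S,\kappa_0>0$ be such that*
$$\langle\mathbf z_0,\mathbf z\rangle^2\le\eta^2S\Big(\frac\kappa{\kappa_0}\Big)^\beta\Big(\|\mathbf z\|^2+\frac{\theta(\mathbf z)^2}\kappa\Big)\quad\text{for all }\mathbf z\text{ and all }\kappa\ge\kappa_0.\tag{6}$$
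*Then*
$$\theta_k\ge c\,\mathcal E_k\sqrt{\kappa_0/S}\quad\text{whenever }\mathcal E_k\ge S,\tag{7}$$
*and $\mathcal E_k\le CS$ for all $k\ge\Lambda/\kappa_0$.*

*Proof.* Let $\delta_j$ be the absolute value of the coefficient of the direction used at step $j$, and let $s_i=\sum_{j<i}\delta_j$. Then $\mathcal E_{j+1}=\mathcal E_j-\theta_j\delta_j$. For $j\le i$ and any $\mathbf z$ we have $|\langle\mathbf z_j-\mathbf z_i,\mathbf z\rangle|\le(s_i-s_j)\theta(\mathbf z)$. Hence
$$\mathcal E_j-\theta_j(s_i-s_j)\le\langle\mathbf z_j,\mathbf z_i\rangle\le\langle\mathbf z_0,\mathbf z_i\rangle+\theta_is_j .$$

Fix $k$ with $\mathcal E_k\ge S$. For $i\le k$, apply (6) to $\mathbf z_i$ with $\kappa=\kappa_0(\mathcal E_i/S)^{1/\beta}$. This gives $\langle\mathbf z_0,\mathbf z_i\rangle\le\eta\mathcal E_i+\theta_i\ell_i$, where
$$\ell_i:=\sqrt{\mathcal E_i/\kappa}=\sqrt{S/\kappa_0}\,(S/\mathcal E_i)^{1/\alpha}$$
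is nondecreasing in $i$. Therefore
$$\mathcal E_j-\theta_j(s_i-s_j)\le\eta\mathcal E_i+\theta_i(s_j+\ell_i),\qquad j\le i\le k,\tag{8}$$
and, taking $j=i$,
$$\theta_i\ge(1-\eta)\mathcal E_i/(s_i+\ell_i).\tag{9}$$
Put $t_i=s_i/\ell_i$. From (9) and $\theta_i\delta_i\le\mathcal E_i$ we get $\delta_i\le2(s_i+\ell_i)$, so that $t_{i+1}\le3t_i+2$ for $i<k$.

We claim that $t_k\le1353$. Suppose not, and let $j<k$ be the last index with $t_j\le902$; it exists since $t_0=0$. Then $t_j>300$, and $t_i>t_j$ for $j<i\le k$. Write $\sigma_i=s_i/s_j$ and $\vartheta_i=\theta_is_j/\mathcal E_j$. We have $\sigma_k\ge t_k/t_j>3/2$, and the inequality $t_i>t_j$ reads
$$\mathcal E_i/\mathcal E_j>\sigma_i^{-\alpha},\qquad j<i\le k.\tag{10}$$
For $i=j+1$ it implies $1-\vartheta_j(\sigma_{j+1}-1)>1-\alpha(\sigma_{j+1}-1)$, so $\vartheta_j<\alpha$.

Let $p\le k$ be the first index with $\sigma_p>3/2$. For $j\le i<p$ we have $\ell_i=s_i/t_i\le\eta s_j$, and (8) gives
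$$\vartheta_i\ge\frac{1-\eta-\alpha(\sigma_i-1)}{1+\eta}\ge0.99-\alpha(\sigma_i-1).$$
Adding up the decreases $\vartheta_i(\sigma_{i+1}-\sigma_i)$, we obtain
$$\frac{\mathcal E_p}{\mathcal E_j}\le1-\int_1^{\sigma_p}\Big(0.99-\alpha\big(\min\{\sigma,\tfrac32\}-1\big)\Big)d\sigma=0.63625-0.465\big(\sigma_p-\tfrac32\big).$$
The convex function $\sigma^{-\alpha}$ has value $0.653\ldots$ and slope $-0.457\ldots$ at $3/2$. The right-hand side is thus smaller than $\sigma_p^{-\alpha}$. This contradicts (10) and proves the claim.

Now (7) follows from (9), the claim and $\ell_k\le\sqrt{S/\kappa_0}$. Finally, if $\mathcal E_k\ge S$, then (7) gives for every $i<k$
$$\frac1{\mathcal E_{i+1}}-\frac1{\mathcal E_i}\ge\frac{\theta_i^2}{\Lambda\mathcal E_i^2}\ge\frac{c\,\kappa_0}{\Lambda S},$$
whence $\mathcal E_k\le C\Lambda S/(\kappa_0k)$. □

## 7 Restarted Relaxation Algorithms

### 7.1 Convergence After an Insertion

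For $k\ge1$ let
$$\rho_k=\min\{k^{-1/4},(\bar d/k)^{1/3}\}\ \text{ for the gain rule},\qquad\rho_k=(\Delta/k)^{1/3}\ \text{ for the tension rule}.$$

**Theorem 3.** *For each rule and each $k\ge1$ there are numbers $A_e\ge0$, depending only on $G$, $K$, $k$ and the rule, such that*
$$\sum_{e\in E}A_e\le CN\rho_k\qquad\text{and}\qquad\mathcal E_k\le W\sum_{e\in F}A_e$$
*for all labels, all sets $F\subseteq E$ of inserted edges and all warm starts.*

*Proof.* Let $\mathbf z_k=\mathbf g^{(k)}-\mathbf g^*$. As $\mathbf g^*$ is harmonic on $U$, we have $\|\mathbf z_k\|^2=\mathcal E_k$, and $\mathbf H\mathbf z_k$ is the vector of the $r_i$. The algorithm is therefore that of Sect. 6, with $\boldsymbol\phi_i=\mathbf 1_i/\sqrt{m_i}$. We can take $\Lambda=1$ for the gain rule and $\Lambda=\Delta$ for the tension rule.

The optimality conditions of $\mathbf g^*$ on $E$ and of $\mathbf g^{(0)}$ on $E\setminus F$ give, for all $\mathbf z\in\mathbb R^U$,
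$$\langle\mathbf z_0,\mathbf z\rangle=\sum_{e\in F}\nabla_e\mathbf g^{(0)}\,\nabla_e\mathbf z,\qquad\text{so}\qquad\langle\mathbf z_0,\mathbf z\rangle^2\le W\sum_{e\in F}(\nabla_e\mathbf z)^2.\tag{11}$$
Given $\kappa_0>0$, define
$$A'_e=2\eta^{-2}\sum_{j\ge0}2^{-j\beta}B_e(2^j\kappa_0).$$
For $2^j\kappa_0\le\kappa<2^{j+1}\kappa_0$, inequality (1) at $2^j\kappa_0$ yields
$$(\nabla_e\mathbf z)^2\le\eta^2A'_e(\kappa/\kappa_0)^\beta\big(\|\mathbf z\|^2+\theta(\mathbf z)^2/\kappa\big).$$
By (11), condition (6) then holds for every positive $S\ge W\sum_{e\in F}A'_e$. Since $\beta>1/3\ge\nu/(1+\nu)$, summing (2) over $j$ gives
$$\sum_eA'_e\le CN(b\kappa_0)^{\nu/(1+\nu)}.\tag{12}$$

We choose $\kappa_0=\Lambda/k$, and Theorem 2 gives $\mathcal E_k\le CW\sum_{e\in F}A'_e$. By Lemma 1, we may use $(\nu,b)=(\frac12,4)$ in (12) for the tension rule. For the gain rule we may use either $(\frac12,4\bar d)$ or $(\frac13,64)$. It remains to set $A_e=CA'_e$. □

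Let $\mathbf b_e\in\mathbb R^U$ be defined by $\nabla_e\mathbf z=\mathbf b_e^\top\mathbf z$. The effective resistance across $e$, with $K$ merged, is $R_e=\mathbf b_e^\top\mathbf H^{-1}\mathbf b_e$. Since $\sum_e\mathbf b_e\mathbf b_e^\top=\mathbf H$, we have $\sum_eR_e=N$.

**Corollary 1.** *On every connected simple graph and for all labels:*

1. *If the inserted vertex is uniformly distributed in $U$, the mean of $\mathcal E_k/W$ is at most $C\rho_k$.*
2. *If the inserted edge is $e$ with probability $R_e/N$, the mean of $\mathcal E_k/\mathcal E_0$ is at most $C\rho_k$.*
3. *If the inserted edge is uniformly distributed in $E$, the mean of $\mathcal E_k/W$ under the gain rule is at most $Ck^{-1/3}$.*

*Proof.* The first statement holds because an edge has two ends. For the second, (11) shows that $\mathbf H\mathbf z_0=(\nabla_e\mathbf g^{(0)})\mathbf b_e$, so $\mathcal E_0=R_eW$. The third follows from $|E|\ge N\bar d/2$ and $\bar d\ge1$. □

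*Note:* the first case is the one met in learning. If the unlabelled samples arrive in random order, and the graph does not depend on that order, then the latest sample is uniformly distributed in $U$.

### 7.2 The Tension Rule on Graphs of Large Degree

The tension rule may spend steps on vertices of large degree, where it gains little. It still admits a bound free of $n$ and $\Delta$, with a weaker exponent.

**Theorem 4.** *For each $0<\epsilon\le1$ there are numbers $A_e\ge0$, depending only on $G$, $K$ and $\epsilon$, such that $\sum_eA_e\le CN\epsilon$ and the tension rule satisfies*
$$\mathcal E_k\le W\Big(\epsilon+\sum_{e\in F}A_e\Big)\qquad\text{for all }k\ge C\sqrt{|F|}\,\epsilon^{-5}.$$

*Proof.* By scaling we may assume $W=1$. Take $\kappa_0=\epsilon^3$ and $A_e=A'_e$ in the previous proof, so that (12) gives the bound on the sum. Let $S=\epsilon+\sum_{e\in F}A_e$.

By (11), the vector $\mathbf r=\mathbf H\mathbf z_k$ initially has $l_1$-norm at most $Y:=2\sqrt{|F|}$. A step at $i$ sets $r_i$ to zero and adds $r_i/d_i$ to each unlabelled neighbor, so this bound persists.

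Fix $j\ge0$ and consider the consecutive steps with $2^jS\le\mathcal E_k<2^{j+1}S$. By (7), they all have $\theta_k\ge\tau:=c\,2^j\epsilon^{3/2}S^{1/2}$. Call a step *light* if $d_i\le8Y/\tau$, and *heavy* otherwise. A light step gains at least $\tau^3/(8Y)$, so there are at most $2^{j+4}SY/\tau^3$ light steps.

To count the heavy steps, let $\Psi=\sum_x\max\{|r_x|-\tau/2,0\}$, which lies in $[0,Y]$. A step lowers the term of $i$ by $\theta_k-\tau/2$. It raises the term of each neighbor by at most $\theta_k/d_i$, and at most $2Y/\tau$ terms are positive afterwards. Hence a light step raises $\Psi$ by at most $\tau/2$, while a heavy step lowers it by at least $\frac34\theta_k-\frac\tau2\ge\frac\tau4$. The number of heavy steps is thus at most $4Y/\tau$ plus twice the number of light steps.

As $S\ge\epsilon$, the total for this $j$ is at most $CY2^{-j}\epsilon^{-5}$. Summing over $j$ bounds the number of steps with $\mathcal E_k\ge S$. □

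### 7.3 Problems (P2) and (P3)

Two further problems are solved in [MH06], both by choosing the largest partial derivative. Problem (P2) replaces $\mathbf L$ by $\mathbf L+a\mathbf I$, with $a>0$. Problem (P3) adds the constraint $\sum_ig_i=0$, and its algorithm descends along the directions $\boldsymbol\phi_i=\mathbf 1_i-\mathbf 1/N$; we assume $N\ge2$. In each case a warm start is a solution of the same problem on $(V,E\setminus F)$, and $\mathcal E_k$ is the excess of its objective function.

**Theorem 5.** *Theorem 3 holds for (P2) with $\rho_k=((\Delta+a)/k)^{1/3}$, and for (P3) with $\rho_k=(\Delta/k)^{1/3}$.*

*Proof.* **Problem (P2).** Replace $\mathbf H$ by $\mathbf H+a\mathbf I$ throughout, with $\mathbf M=\mathbf I$ and $\Lambda=\Delta+a$. The eigenvalues increase, so Lemma 1(a) still holds. The equality in (5) becomes "$\le$", because $\boldsymbol\psi_x$ and $\boldsymbol\gamma_x$ are nonnegative. The rest is unchanged.

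**Problem (P3).** The errors lie in $Z=\{\mathbf z\in\mathbb R^U:\sum_iz_i=0\}$, and (11) holds for $\mathbf z\in Z$. We can take $\Lambda=2\Delta$, which bounds the eigenvalues of $\mathbf H$. Let $\bar r(\mathbf z)$ be the mean entry of $\mathbf H\mathbf z$. The algorithm now uses
$$\theta'(\mathbf z)=\max_i|(\mathbf H\mathbf z)_i-\bar r(\mathbf z)|.$$
It is enough to prove (1) on $Z$, with $\theta'$ in place of $\theta$ and with coefficients of sum at most $CN\kappa^{1/3}$.

Consider the norm $\|\mathbf z\|_*=(\|\mathbf z\|^2+\theta'(\mathbf z)^2/\kappa)^{1/2}$ on $Z$, and let $\mathbf z^\circ$ maximize $|\bar r|$ on its unit ball. For any $\mathbf z$ in this ball there is $t\in[-1,1]$ with $\bar r(\mathbf z-t\mathbf z^\circ)=0$. On the vector $\mathbf z-t\mathbf z^\circ$, the quantities $\theta$ and $\theta'$ agree. Theorem 1 with $\mathbf M=\mathbf I$ thus gives
$$|\nabla_e\mathbf z|\le|\nabla_e\mathbf z^\circ|+2\sqrt{B_e(\kappa)} .$$
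We may therefore use the coefficients $2(\nabla_e\mathbf z^\circ)^2+8B_e(\kappa)$, whose sum is at most $2\|\mathbf z^\circ\|^2+CN\kappa^{1/3}$.

Every vertex is within distance $N$ of $K$, so $|z_i^\circ|\le\sqrt N\|\mathbf z^\circ\|$. Since $\sum_iz_i^\circ=0$,
$$\|\mathbf z^\circ\|^2=\sum_iz_i^\circ\big((\mathbf H\mathbf z^\circ)_i-\bar r(\mathbf z^\circ)\big)\le N^{3/2}\|\mathbf z^\circ\|\sqrt\kappa .$$
Hence $\|\mathbf z^\circ\|^2\le\min\{1,N^3\kappa\}\le N\kappa^{1/3}$. □

### 7.4 Tightness of the Bounds

We return to (P1). The next bound applies to every sequence of relaxations, however it is chosen.

**Theorem 6.** *For all integers $k\ge1$ and $\Delta\ge2$ there are arbitrarily large graphs of maximum degree at most $\Delta$, with two labelled vertices, having the following property. For at least $N/4$ choices of an inserted edge, and for at least $N/8$ choices of an inserted vertex with any initial value in $[0,1]$, every sequence of $k$ relaxations leaves*
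$$\mathcal E_k\ge\frac W{384}\min\{k^{-1/4},(\Delta/k)^{1/3}\}>0.$$

*Proof.* Put $q=\min\{\Delta,\lceil3k^{1/4}\rceil\}$ and $w=\lfloor(64k/q^4)^{1/3}\rfloor+1$. Then
$$k<q^4w^3/64\qquad\text{and}\qquad qw\le8\max\{k^{1/4},(k/\Delta)^{1/3}\}.\tag{13}$$

Form a chain of $J\ge48w$ paths of $q$ edges each, consecutive paths being attached to two distinct vertices of a clique of size $q$. Label the left end $1$ and the right end $0$. The maximum degree is $q$, and $N\le2qJ$. A function which is constant on the cliques and has equal drops on the path edges shows that $\|\mathbf g^*\|^2\le1/(qJ)$.

At least $J/2$ of the paths have $2w$ cliques or more on each side. Their edges and their interior vertices are our choices. For each choice, $0<W\le1$, and the warm start takes values in $[0,1]$. It equals $1$ to the left of the chosen path and $0$ to its right.

Let $Q_1,Q_2,\dots$ be the cliques on the right, and let $v_j$ be the vertex where the chain leaves $Q_j$. We show that
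$$g^{(k)}(v_{2w})<1/4.\tag{14}$$

Let $\mathbf f$ be frozen at $1$ on all vertices to the left of $Q_1$ and start at $0$ elsewhere. Apply to it the same sequence of relaxations, skipping the frozen vertices. By induction, $\mathbf g\le\mathbf f\le1$, the values of $\mathbf f$ only increase, and $(\mathbf L\mathbf f)_x\le0$ at every unfrozen $x\in U$. By the maximum principle, $\mathbf f$ is nonincreasing from left to right along the vertices of the paths. Summing $(\mathbf L\mathbf f)_x\le0$ between two path edges to the right of $Q_1$ shows that the drops of $\mathbf f$ across these edges are nonincreasing too.

Let $o$ be the last vertex before $Q_{w+1}$. There are $qw$ path edges between $Q_1$ and $Q_{w+1}$, so the drop from $o$ to $Q_{w+1}$ never exceeds $1/(qw)$. Consider the energy of $\mathbf f$ on the edges to the right of $o$, which is initially zero. Raising $f_o$ by $\delta$ increases it by at most $2\delta/(qw)$, and $f_o$ rises by at most $1$ in total. A relaxation which raises a vertex $x$ to the right of $o$ by $\delta$ decreases it by $d_x\delta^2$. Clique vertices have degree at least $q/2$. The increments made in $Q_{w+1},\dots,Q_{2w}$ therefore satisfy
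$$\sum\delta^2\le\frac4{q^2w}.$$

Suppose that (14) fails. Then, after $k$ steps, $f(v_j)\ge1/4$ for all $j\le2w$. The neighbor of $v_j$ outside $Q_j$ has value at most $f(v_j)$, so $(\mathbf L\mathbf f)_{v_j}\le0$ implies $\sum_{x\in Q_j}f_x\ge q/4$. The same increments thus have sum at least $qw/4$. By Cauchy–Schwarz, $(qw/4)^2\le4k/(q^2w)$, which contradicts (13). This proves (14).

By symmetry, $\mathbf g^{(k)}$ exceeds $3/4$ at the mirror image of $v_{2w}$. The two vertices are at distance at most $6qw$, so $\|\mathbf g^{(k)}\|^2\ge1/(24qw)$. Hence $\mathcal E_k\ge1/(48qw)$, and we conclude with (13). □

For the gain rule, Theorem 3 and all three parts of Corollary 1 are therefore sharp up to constants; for the third part, take $\Delta=2$. For the tension rule, Theorem 3 is sharp when $k\ge\Delta^4$.

### 7.5 Summary

Table 1. Steps needed to bring the mean of $\mathcal E_k/W$ below $\epsilon$, when the edges at a random vertex are inserted

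| Pb. | Rule | Number of steps | Ref. | Matching lower bound |
|---|---|---|---|---|
| P1 | gain | $O(\min\{\epsilon^{-4},\bar d\,\epsilon^{-3}\})$ | Th. 3 | Th. 6 |
| P1 | tension | $O(\Delta\epsilon^{-3})$ | Th. 3 | Th. 6, for $\epsilon\le1/\Delta$ |
| P1 | tension | $O(\sqrt{\lvert F\rvert}\,\epsilon^{-5})$ | Th. 4 | not claimed |
| P2 | tension | $O((\Delta+a)\epsilon^{-3})$ | Th. 5 | not claimed |
| P3 | tension | $O(\Delta\epsilon^{-3})$ | Th. 5 | not claimed |

## 8 Discussion and Remarks

**Complexity.** In (P1), a warm start has nonzero tension only at the ends of the new edges. The heap of [MH06] can be restricted to the vertices of nonzero tension, of which there are at most $2|F|+k\Delta$ after $k$ steps. On graphs of bounded degree, the mean accuracy $\epsilon$ is thus reached in $O(\epsilon^{-3}\log(2/\epsilon))$ operations, whatever the size of the graph. We have not tried to optimize the constants, which are large.

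**Exceptional Insertions.** The averaging cannot be dropped. Take a path of three edges with ends labelled $0$ and $1$, and attach a clique of size $q$ at each of its two interior vertices. Inserting the middle edge gives $\mathcal E_0=2/3$. The tensions always have sum at most $2$, so a step gains at most $4/(q-1)$. Halving the excess energy takes at least $(q-1)/12$ steps.

**Deletions.** The analogue of Corollary 1(2) for deletions is false. On a path with ends labelled $0$ and $1$, the harmonic solution spreads its energy equally over the $N+1$ edges. After any edge is deleted, the optimal energy is zero. Since $k$ relaxations affect at most $2k$ edges, $\mathcal E_k/\mathcal E_0\ge1-2k/N$ for every deleted edge and every order of updates.

**Changing a Label.** Suppose that the label of $j\in K$ changes by $t$. The inequality in (11) then holds with $F$ the set of edges at $j$ and $W=d_jt^2$, so the proof of Theorem 3 applies. For $j$ uniform in $K$, the mean of $\mathcal E_k/W$ is at most $C\rho_kN/|K|$. This is again independent of $n$ when a fixed proportion of the vertices is labelled.

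## 9 Conclusion

We have shown that the method of relaxations absorbs a typical insertion in a number of steps independent of the size of the graph, and we have found the optimal worst-case rate up to a constant factor. The gain rule attains this rate on all graphs, and the tension rule attains it when degrees are bounded. We do not know whether the exponent $5$ in Theorem 4 can be lowered to $4$.

## References

[BDKY15] Itai Benjamini, Hugo Duminil-Copin, Gady Kozma, and Ariel Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43, 2015.

[DT96] Ronald DeVore and Vladimir Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5, 1996.

[GGNS26] Ori Gurel-Gurevich, Asaf Nachmias, and Sushant Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

[GPZ25] Chenyu Gan, Yuval Peres, and Junchi Zuo. Convergence rate of $\ell^p$-relaxation on a graph to a $p$-harmonic function with given boundary values. arXiv:2512.05424, 2025.

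[KT99] Sergei Konyagin and Vladimir Temlyakov. Rate of convergence of pure greedy algorithm. *East Journal on Approximations*, 5, 1999.

[Liv04] Evgenii Livshits. Rate of convergence of pure greedy algorithms. *Mathematical Notes*, 76, 2004.

[LO18] Russell Lyons and Shayan Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. *International Mathematics Research Notices*, 2018.

[MH06] Sylvain Marié and Mark Herbster. On convergence of the method of relaxations, an application to learning on a graph. Draft, University College London, 2006.

[NSL+15] Julie Nutini, Mark Schmidt, Issam Laradji, Michael Friedlander, and Hoyt Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *ICML*, 2015.

[OMK15] Naoto Ohsaka, Takanori Maehara, and Ken-ichi Kawarabayashi. Efficient PageRank tracking in evolving networks. In *KDD*, 2015.

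[RT15] Patrick Rebeschini and Sekhar Tatikonda. Locality in network optimization. arXiv:1509.06246, 2015.

[SKF+26] S M Shovan, Arindam Khanda, S M Ferdous, Sajal K. Das, and Mahantesh Halappanavar. DynLP: Parallel dynamic batch update for label propagation in semi-supervised learning. arXiv:2604.06596, 2026.

[SRS18] Aaron Schild, Satish Rao, and Nikhil Srivastava. Localization of electrical flows. In *SODA*, 2018.

[ZGL03] Xiaojin Zhu, Zoubin Ghahramani, and John Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, 2003.

[ZLG16] Hongyang Zhang, Peter Lofgren, and Ashish Goel. Approximate personalized PageRank on dynamic graphs. In *KDD*, 2016.
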